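\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cset}{\mathcal{U}}
\newcommand{\cfset}{\mathbb{U}}
\newcommand{\xset}{\mathcal{X}}
\newcommand{\zset}{\mathcal{Z}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\brs}{\mathcal{V}}
\newcommand{\frs}{\mathcal{F}}
\newcommand{\targetset}{\mathcal{L}}

\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf A Short Proof of Exact Decomposition for Self-Contained Subsystems via Forward Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In safety analysis, the backward reachable set (BRS) collects the states from which every control leaves a system in an unsafe set at a given time. Computing it on a grid is feasible only in low dimensions. For systems without disturbances that split into self-contained subsystems, Chen, Herbert, and Tomlin showed that if the unsafe set is an intersection of back projections of subsystem sets, then the BRS is the intersection of the back projections of the subsystem BRSs. The subsystems may share states and controls. In this paper we give a shorter proof of their theorem, with no regularity assumption beyond existence and uniqueness of trajectories. The proof has two steps: forward reachable sets project onto subsystem forward reachable sets, and containment in an intersection of back projections depends only on projections. We illustrate the argument on a Dubins Car and on two integrators with a shared control.
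\end{abstract}

\section{Introduction}
To certify that an autonomous system is safe, one must know from which states danger can no longer be avoided. These states form the backward reachable set (BRS). Hamilton-Jacobi (HJ) reachability computes such sets for general nonlinear dynamics \cite{Mitchell05}, but at a cost that is exponential in the number of states.

Several methods lower this cost by working in subspaces. Projection methods \cite{Mitchell03} and the treatment of coupling states as disturbances \cite{Chen16b} give conservative approximations, while \cite{Chen15} addresses exact reconstruction for fully decoupled dynamics. Chen, Herbert, and Tomlin \cite{CHT} showed that exactness is possible even with shared states and controls, provided that each subsystem is \textit{self-contained} and the unsafe set is an intersection of subsystem constraints.

We know of two proofs of their theorem. The original one follows individual trajectories through a chain of quantified statements, using a lemma and a corollary on back projections. The journal version \cite{CHVBT} first proves a dual theorem for unions, one inclusion at a time, and then applies the same reasoning to complements. Schlosser and Korda \cite{SK} treat more general patterns of shared states, also by checking two inclusions along trajectories, in a decomposition theorem stated for dynamics without control.

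This paper instead looks at the \textit{forward reachable set} (FRS) of a single state. A state is in the BRS when its FRS fits inside the unsafe set. A set fits inside a box when its projections fit inside the sides, and the projections of the FRS are the subsystem FRSs. This is the whole argument.

The ingredients are classical. Forward and backward reachability are compared in \cite{Mitchell07}, and the transport of reachable sets by trajectory-preserving maps is a basic tool in the abstraction of control systems \cite{Pappas00}. The BRS is also an analogue of Dijkstra's weakest precondition, which distributes over conjunctions \cite{Dijkstra75}. Our contribution is only their use to shorten the proof of the theorem of \cite{CHT}.

The remaining sections are arranged in three parts:
\begin{itemize}
\item Sections \ref{sec:background} and \ref{sec:formulation} set up reachable sets, projections, and subsystems.
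\item Section \ref{sec:sc} gives the proof and compares it with the earlier ones.
\item Section \ref{sec:examples} works through two examples by hand.
\end{itemize}

\section{Background \label{sec:background}}
The theorem concerns trajectories and does not depend on how BRSs are computed, so no HJ theory is needed. A time $t<0$ is fixed throughout.

\subsection{Full System Dynamics}
\begin{defn}
\textbf{Full system}. The full system has state $z \in \zset = \R^n$ and dynamics
\begin{equation}
\label{eq:fdyn}
\dot z = f(z, u), \quad s \in [t, 0], \quad u \in \cset \subseteq \R^m.
\end{equation}
\end{defn}

Some state coordinates may be periodic; nothing below changes. Let $\cfset$ be the set of measurable functions from $[t,0]$ to $\cset$. A trajectory is an absolutely continuous function satisfying the dynamics almost everywhere. We write $\zeta(s; z, t, u(\cdot))$ for the trajectory that leaves $z$ at time $t$ under $u(\cdot) \in \cfset$.

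\subsection{Backward and Forward Reachable Sets}
\begin{defn}
\textbf{Reachable sets}. The BRS of an unsafe set $\targetset \subseteq \zset$ and the FRS of a state $z$ are
\begin{align}
\brs(t) &= \{z : \forall u(\cdot) \in \cfset,\ \zeta(0; z, t, u(\cdot)) \in \targetset\}, \label{eq:brs}\\
\frs(z) &= \{\zeta(0; z, t, u(\cdot)) : u(\cdot) \in \cfset\}. \label{eq:frs}
\end{align}
\end{defn}

Thus $z \in \brs(t)$ means $\frs(z) \subseteq \targetset$.

\section{Problem Formulation \label{sec:formulation}}
\subsection{Definitions}
\subsubsection{\textbf{Projection Operators}}
For $i = 1, \ldots, N$, let $x_i = \proj_i(z) \in \xset_i$ consist of some of the coordinates of $z$. The selections may overlap in any way. The back projection of $\mathcal S \subseteq \xset_i$ is its preimage $\proj_i^{-1}(\mathcal S)$. The case written out in \cite{CHT} is $N=2$, with $z = (y_1, y_2, y_3)$, $x_1 = (y_1, y_3)$, and $x_2 = (y_2, y_3)$.

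\subsubsection{\textbf{Subsystem Dynamics}}
Let $u_i = c_i(u)$ consist of the components of $u$ that act on $x_i$. These selections may also overlap, or all be equal to $u$.

\begin{defn}
\textbf{Self-contained subsystem}. The system $\dot x_i = g_i(x_i, u_i)$ is a self-contained subsystem (SCS) of \eqref{eq:fdyn} if, for all $z \in \zset$ and $u \in \cset$,
\begin{equation}
\label{eq:sc}
\proj_i(f(z, u)) = g_i(\proj_i(z), c_i(u)).
\end{equation}
Its control functions are the ones induced by the full system:\footnote{This spells out the convention of \cite{CHT}, and is equivalent to driving every subsystem by $u(\cdot) \in \cfset$ as in \cite{CHVBT}. For compact $\cset$, the set $\cfset_i$ contains every measurable function into $c_i(\cset)$. Indeed, the omitted components can be restored one at a time, because for compact $K \subseteq \R^k \times \R$ the map $a \mapsto \min\{b : (a,b) \in K\}$ is lower semicontinuous, hence Borel, on the projection of $K$.}
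\begin{equation}
\label{eq:ctrl}
\cfset_i = \{c_i \circ u(\cdot) : u(\cdot) \in \cfset\}.
\end{equation}
\end{defn}

\subsubsection{\textbf{Subsystem Trajectories}}
As in \cite{CHT}, trajectories must be well defined for the reachable sets to make sense.

\begin{asm}
\label{asm:wp}
The full system and each SCS have exactly one trajectory on $[t,0]$ for every initial state and control function.
\end{asm}

This holds under the usual conditions that $f$ be continuous, bounded, and Lipschitz in $z$ uniformly in $u$, since $g_i(x_i, c_i(u))$ inherits these properties through \eqref{eq:sc}.

Applying \eqref{eq:brs} and \eqref{eq:frs} to the $i$th SCS, with an unsafe set $\targetset_i \subseteq \xset_i$, defines its BRS $\brs_i(t)$ and its FRSs $\frs_i(x_i)$.

\subsection{Goals of This Paper}
We wish to prove \cite[Theorem 1]{CHT}, which recovers $\brs(t)$ from the sets $\brs_i(t)$, directly from the definitions above. The sets $\targetset_i$ are arbitrary; they need not be closed, convex, or nonempty.

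\section{Self-Contained Subsystems \label{sec:sc}}
The dynamics enter only through the following lemma, which involves a single subsystem and no unsafe set.

\begin{lem}
\label{lem:frs}
Under Assumption \ref{asm:wp}, every SCS satisfies
\begin{equation}
\label{eq:shadow}
\proj_i(\frs(z)) = \frs_i(\proj_i(z)) \quad \text{for all } z \in \zset.
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta$ be the trajectory from $z$ under $u(\cdot)$. By \eqref{eq:sc}, for almost every $s$,
\[
\frac{d}{ds}\proj_i(\zeta(s)) = g_i\big(\proj_i(\zeta(s)), c_i(u(s))\big),
\]
so $\proj_i \circ \zeta$ is the subsystem trajectory from $\proj_i(z)$ under $c_i \circ u(\cdot)$. Set $s=0$ and let $u(\cdot)$ range over $\cfset$; then $c_i \circ u(\cdot)$ ranges over $\cfset_i$, which gives \eqref{eq:shadow}.
\end{proof}

\begin{thm}
\label{thm:main}
\textbf{Exact decomposition of the BRS} \cite{CHT}. Let \eqref{eq:fdyn} have SCSs $i = 1, \ldots, N$, and let Assumption \ref{asm:wp} hold. Then
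\begin{equation}
\targetset = \bigcap_i \proj_i^{-1}(\targetset_i)
\ \Rightarrow\
\brs(t) = \bigcap_i \proj_i^{-1}(\brs_i(t)).
\end{equation}
\end{thm}

\begin{proof}
For any $z \in \zset$, the form of $\targetset$ and then \eqref{eq:shadow} give
\begin{equation}
\label{eq:chain}
\begin{aligned}
\frs(z) \subseteq \targetset
&\Leftrightarrow \forall i,\ \proj_i(\frs(z)) \subseteq \targetset_i \\
&\Leftrightarrow \forall i,\ \frs_i(\proj_i(z)) \subseteq \targetset_i.
\end{aligned}
\end{equation}
The first condition says $z \in \brs(t)$, and the last says $\proj_i(z) \in \brs_i(t)$ for every $i$.
\end{proof}

\subsection{Comparison with Earlier Proofs}
The central step in \cite{CHT} passes from a statement about all full system controls to one about all subsystems and all of their controls. It combines four operations: splitting membership in $\targetset$ by means of a corollary, substituting projected trajectories, exchanging the quantifiers over controls and subsystems, and replacing $\cfset$ by $\cfset_i$. The last two are left implicit, although they are where shared controls could cause trouble. The proof in \cite{CHVBT} treats the quantifiers explicitly, at the price of a dual theorem, two inclusions, and a passage to complements.

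In the proof above, controls are eliminated in Lemma \ref{lem:frs} before a second subsystem appears, so the question of conflicting controls never arises. What remains of the back projection lemma, its corollary, and the quantifier exchange is the first equivalence in \eqref{eq:chain}, which is true for any set in place of $\frs(z)$. The original proof is already short, so the saving in length is modest. All three proofs rest on the fact that projected trajectories are subsystem trajectories; it is stated without proof in \cite{CHT, CHVBT} and verified here.

Lemma \ref{lem:frs} also asserts no more than the theorem requires. Taking $\targetset_j = \xset_j$ for $j \neq i$ and letting $\targetset_i$ vary, Theorem \ref{thm:main} says that the two sides of \eqref{eq:shadow} have the same supersets, and hence are equal.

\subsection{Unions and Value Functions}
Two companion facts follow from \eqref{eq:shadow} in the same way. The first is \cite[Theorem 1]{CHVBT}, and a formula like the second appears for decoupled systems in \cite{Chen15}.

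\begin{cor}
Let \eqref{eq:fdyn} have SCSs $i = 1, \ldots, N$, let Assumption \ref{asm:wp} hold, and write $x_i = \proj_i(z)$.
\begin{enumerate}
\item Some control takes $z$ into $\bigcup_i \proj_i^{-1}(\targetset_i)$ at time $0$ if and only if, for some $i$, some subsystem control takes $x_i$ into $\targetset_i$ at time $0$.
\item If $l = \max_i (l_i \circ \proj_i)$ with $l_i : \xset_i \to \R$, then the value functions $V(t,z) = \sup_{\frs(z)} l$ and $V_i(t,x_i) = \sup_{\frs_i(x_i)} l_i$ satisfy $V(t,z) = \max_i V_i(t,x_i)$.
\end{enumerate}
\end{cor}

\begin{proof}
The set $\frs(z)$ meets the union exactly when some $\proj_i(\frs(z))$ meets $\targetset_i$, and $\sup_{\frs(z)} l = \max_i \sup_{\proj_i(\frs(z))} l_i$. Now apply \eqref{eq:shadow}.
\end{proof}

\section{Examples \label{sec:examples}}
The first example uses the containment test \eqref{eq:chain} to obtain a formula for a BRS. The second shows what information the projections lose.

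\subsection{Dubins Car}
Consider the dynamics
\begin{equation}
\dot p_x = v\cos\theta, \quad \dot p_y = v\sin\theta, \quad \dot\theta = \omega,
\end{equation}
with constant speed $v>0$ and control $|\omega| \le \bar\omega$. The SCSs $x_1 = (p_x, \theta)$ and $x_2 = (p_y, \theta)$ share the heading and the control. We take $\targetset = \{|p_x| \le \frac12\} \cap \{|p_y| \le \frac12\}$, whose BRS is computed numerically in \cite{CHT}. By \eqref{eq:chain}, only the extreme values of $p_x$ on $\frs_1(x_1)$ and of $p_y$ on $\frs_2(x_2)$ matter.

Let $d(\alpha) \in [0,\pi]$ be the distance from $\alpha$ to $2\pi\mathbb{Z}$, and put
\begin{equation}
M(\alpha) = v\int_0^{|t|} \cos\big(\max\{d(\alpha) - \bar\omega r,\, 0\}\big)\, dr.
\end{equation}
After a duration $r$, the angle between the heading and a fixed direction $\beta$ is at least $\max\{d(\theta-\beta) - \bar\omega r, 0\}$, where $\theta$ is the initial heading. Equality holds for all $r$ if the car turns toward $\beta$ at full rate and then drives straight. Since cosine decreases on $[0,\pi]$, the largest displacement in direction $\beta$ is $M(\theta - \beta)$. Taking $\beta = 0, \pi, \pm\frac{\pi}{2}$ shows that $\brs(t)$ is the set of states with
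\begin{equation}
\begin{aligned}
M(\theta - \pi) - \tfrac12 &\le p_x \le \tfrac12 - M(\theta), \\
M(\theta + \tfrac{\pi}{2}) - \tfrac12 &\le p_y \le \tfrac12 - M(\theta - \tfrac{\pi}{2}).
\end{aligned}
\end{equation}
The two lines describe $\brs_1(t)$ and $\brs_2(t)$, respectively.

\subsection{Two Integrators with a Shared Control}
Let $\dot x_1 = \dot x_2 = u$ with $|u| \le 1$ and $t=-1$. The FRS of the origin is the diagonal $\{(a,a) : |a| \le 1\}$, while the back projections of the subsystem FRSs intersect in the square $[-1,1]^2$. The subsystem FRSs therefore do not recover the full FRS. Theorem \ref{thm:main} is unaffected, because the diagonal and the square are \textit{contained} in the same products $\targetset_1 \times \targetset_2$.

They do not \textit{meet} the same products: $[\frac12, 1] \times [-1, -\frac12]$ meets only the square. This explains why, as noted in \cite{CHVBT}, the problem of reaching an intersection does not decompose in general under shared control.

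\section{Conclusions and Future Work}
For SCSs with well-defined trajectories, the FRS of a state projects onto the subsystem FRSs. When the unsafe set is an intersection of back projections, the decomposition theorem of Chen, Herbert, and Tomlin follows in two equivalences. Their algorithm is unchanged, since the FRSs serve only in the proof and need not be computed.

Like the original theorem, the argument concerns a fixed terminal time and no disturbances. Reachable tubes and disturbances are studied in \cite{CHVBT}, and it would be of interest to see whether projecting sets of whole trajectories shortens those proofs as well.

\end{document}
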